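# The Cost of Tracking a Brownian Environment with Learning Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a learning automaton can track $K$ actions whose mean rewards are independent reflected Brownian motions on $[0,1]$ with a common, known volatility $\sigma$. For noise-free responses we find the least long-run loss per step to within a factor $1+o(1)$ as $\sigma\to0$, uniformly in $K$. It is $2K\sigma^2\ln^2(1/\sigma)$ for fixed $K$, and it saturates at $\sigma\sqrt{8\ln(1/\sigma)\ln\ln(1/\sigma)}$ for large $K$. An automaton that keeps only the most recent reward of each action, with its age, attains this loss. For Gaussian response noise of standard deviation at most 1, and small $\sigma$, we find the least loss to within absolute constants. Finally, for two actions and no noise, we separate a relative reward algorithm, the reward-inaction algorithm and the optimum from one another by powers of $\sigma$.

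## 1. Introduction

Simha and Kurose [7] introduced automata that retain the most recent reward of every action. They wanted the benefit of past responses without giving up the ability to follow a changing environment. Their analysis and experiments concern stationary environments, and they closed by asking for a framework in which tracking ability can be compared. Three questions arise. What is the least possible cost of tracking? Do the most recent rewards suffice to achieve it? How far from it are the familiar automata?

A suitable model was later given by Slivkins and Upfal [9]. Each mean reward moves like a Brownian motion with volatility $\sigma$, and an algorithm pays its long-run loss against the currently best action. When the mean of the chosen action is observed exactly, they proved a lower bound of order $K\sigma^2$ and matched it up to logarithmic factors for a restricted range of $K$. For noisy rewards their upper bound is $K\sigma$ up to logarithmic factors (see also [8]), which leaves a polynomial gap. Other work treats abrupt changes [3], variation budgets [1] and autoregressive rewards [2]. Restless bandits in general are surveyed in [6]. To our knowledge, neither the logarithmic factors nor the behavior for large $K$ has been determined.

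In this paper we answer the three questions for Gaussian increments and a common, known, small volatility. Without noise we obtain the optimal cost for every $K$, including its leading constant, and we attain it with most recent rewards. With Gaussian noise of standard deviation $\nu\le1$ we obtain the optimal cost up to absolute constants. In particular, it has order exactly $\sigma$ for fixed $K$ and fixed $\nu>0$. For two actions without noise, the best tuning of algorithm $G1$ of [7], with projection at the boundary, costs order $\sigma$. Reward-inaction costs at least $\sigma^{4/5}$, up to logarithms.

Several ingredients are borrowed. Optimistic extrapolation of an old reward appears in [9], scale-dependent confidence levels in [5], and sliding windows in [3]. Treating one action at a time is in the spirit of Whittle's relaxation [11], and the lower bound for noise is a standard change of measure. The main new work is the noise-free lower bound and the choice of confidence level that matches it.

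Section 2 defines the model. Section 3 presents the algorithms and the main theorems. Section 4 interprets them for routing, and section 5 compares the earlier automata. Section 6 concludes. All proofs are in the Appendix.

## 2. S-Model Automata in a Drifting Environment

The model has the following parts.

- There are $K\ge2$ actions. The mean reward $m_i(t)$ of action $i$ is the distance from $U_i+\sigma W_i(t)$ to the nearest even integer. The $U_i$ are uniform on $[0,2]$, the $W_i$ are two-sided standard Brownian motions, and all are independent. Thus $m_i$ is a stationary reflected Brownian motion on $[0,1]$.
- At step $t=1,2,\dots$ the automaton chooses an action $I_t$. It observes only $m_{I_t}(t)$ plus independent $N(0,\nu^2)$ noise.
- The choice may depend on all earlier responses, on private randomness, and on $K,\sigma,\nu$. Our lower bounds on the optimum place no limit on memory.

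The *tracking cost* of an automaton is

$$R=\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE\Big[\max_i m_i(t)-m_{I_t}(t)\Big].$$

Its infimum over all automata is $R^*(K,\sigma,\nu)$. The case $\nu=0$ corresponds to the state-informed problem of [9]. Throughout,

$$\ell=\ln(1/\sigma),\qquad K_*=\left\lfloor\frac1{\sigma\sqrt{2\ell\ln\ell}}\right\rfloor .$$

## 3. Tracking Algorithms

### 3.1 The Price of Old Information

We begin with an informal calculation for $\nu=0$. Suppose an action trails the leader by $\Delta$ and is retried every $\Delta^2/(2\sigma^2L)$ steps. The retries cost $2\sigma^2L/\Delta$ per step. Between retries, the action overtakes the leader unnoticed with probability roughly $e^{-L}$.

With $k$ actions in use, the leader is within about $1/k$ of the ceiling 1, and this limits what an unnoticed overtaking can cost. Balancing the two losses suggests taking $L$ equal to

$$\Lambda(\Delta)=2\ln\frac{\min(\Delta,1/k)}{\sigma}.$$

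The resulting cost for each action in use is

$$\gamma_k=\int_\sigma^1\frac{2\sigma^2\Lambda(\Delta)}{\Delta}\,d\Delta=2\sigma^2(\ell^2-\ln^2k).\tag{1}$$

One more action raises the best mean by about $1/k^2$. This gain falls to $\gamma_k$ near $k=K_*$.

### 3.2 Update Algorithms

Both algorithms use only the first $k$ actions. For an age $a\ge1$ define

$$h(a)=\ln\Big(3+\min\big\{a,\ (k\sigma)^{-2},\ (\sigma a/\nu)^2\big\}\Big),\qquad g(a)=h(a)+\ln h(a),\qquad b(a)=\sigma\sqrt{2a\,g(a)}.$$

The third entry of the minimum is omitted when $\nu=0$.

**Algorithm $T1$** (for $\nu=0$). Take $k=\min(K,K_*)$ and play each of the $k$ actions once. Thereafter let $s_i$ be the most recent reward of action $i$ and $a_i$ its age. Play an action that maximizes $s_i+b(a_i)$.

**Algorithm $T2$** (for $\nu>0$). Take $k=\min(K,K_*,\lfloor(\sigma\nu)^{-1/2}\rfloor)$ and $\delta=\sigma+\sqrt{\sigma\nu}$. For each level $j\ge1$ with $\rho_j=2^j\delta\le1$, define $w_j$ by $b(w_j)=\rho_j$, and let $n_j=\lceil6j\nu^2/\rho_j^2\rceil$. At step $t$:

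(i) Call level $j$ *available* for action $i$ if $i$ was played at least $n_j$ times in $[t-w_j,t)$.

(ii) For each available level, average the first $n_j$ of these responses and add $2\rho_j$.

(iii) Let the index of $i$ be the least of these values, or $+\infty$ if there is none.

(iv) Play an action of largest index.

### 3.3 Optimality

With $k=\min(K,K_*)$, define

$$\Psi(K,\sigma)=2k\sigma^2(\ell^2-\ln^2k)+\frac1k-\frac1K .$$

**THEOREM 1:** As $\sigma\to0$, uniformly in $K\ge2$,

$$R^*(K,\sigma,0)=(1+o(1))\,\Psi(K,\sigma),$$

and the tracking cost of $T1$ has the same asymptotic value.

PROOF: (see Appendix)

For fixed $K$ this gives $R^*\sim2K\sigma^2\ell^2$. When $K/K_*\to\infty$ it gives $R^*\sim\sigma\sqrt{8\ell\ln\ell}$.

**THEOREM 2:** There are absolute constants $c,C,\sigma_0>0$ such that, for all $\sigma\le\sigma_0$, $K\ge2$ and $0<\nu\le1$,

$$c\le\frac{R^*(K,\sigma,\nu)}{\Psi(K,\sigma)+\min\{K\sigma\nu,\sqrt{\sigma\nu}\}}\le C .$$

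Algorithm $T2$ attains the upper bound.

PROOF: (see Appendix)

## 4. Applications To Routing

As in [7], let the actions be routes, and let the response be the quality reported by an acknowledgment. Suppose the route qualities drift as in section 2 and are unaffected by the source's own traffic.

If the reports are exact, the last report and its time stamp are all that a source needs to keep for each route. To first order, nothing is gained by monitoring more than $K_*$ routes.

Theorem 2 also shows when measurement accuracy matters. For a fixed number of routes, noise changes the order of the cost exactly when $\nu$ is of larger order than $\sigma\ell^2$.

## 5. Comparison of Automata

Let $K=2$ and $\nu=0$. Let $p$ be the probability of action 1, initially $1/2$. We compare two rules, each with a constant stepsize $\alpha\in(0,1]$ and a probability floor $q\in[0,1/2]$.

- **$G1$** [7], with projection in place of its feasibility set. Replace $p$ by the point of $[q,1-q]$ nearest to $p+\alpha(s_1-s_2)/2$.
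- **$SL_{R-I}$** [10], with barriers as in [4]. After a reward $r$, replace $p$ by $p+\alpha r(1-q-p)$ if action 1 was played, and by $p+\alpha r(q-p)$ otherwise. The classical rule has $q=0$.

**THEOREM 3:** Let $K=2$ and $\nu=0$. There are absolute constants $c,C>0$ such that, for all sufficiently small $\sigma$,

$$c\sigma\le\inf_{\alpha,q}R(G1)\le C\sigma,\qquad \inf_{\alpha,q}R(SL_{R-I})\ge c\,\sigma^{4/5}\ell^{-2}.$$

PROOF: (see Appendix)

The advantage of $G1$ seen in the noise-free experiments of [7] is therefore a power of $\sigma$ when the environment drifts. Using the ages of the stored rewards gains nearly another full power, since $T1$ costs $(4+o(1))\sigma^2\ell^2$.

## 6. Conclusions

In a slowly drifting Brownian environment without noise, the most recent rewards and their ages give asymptotically optimal tracking for any number of actions. With Gaussian noise we have found the order of the optimal cost, but not its leading constant. The results are asymptotic, and the error terms in our proof of Theorem 1 decay slowly, especially near $K_*$. Unequal volatilities and dependent actions remain for future work.

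## REFERENCES

[1] O. Besbes, Y. Gur and A. Zeevi, "Stochastic Multi-Armed-Bandit Problem with Non-stationary Rewards," *Proc. NIPS*, 2014.

[2] Q. Chen, N. Golrezaei and D. Bouneffouf, "Non-Stationary Bandits with Auto-Regressive Temporal Dependency," *Proc. NeurIPS*, 2023.

[3] A. Garivier and E. Moulines, "On Upper-Confidence Bound Policies for Switching Bandit Problems," *Proc. ALT*, 2011.

[4] I. Hassan, B. J. Oommen and A. Yazidi, "Adaptive Learning with Artificial Barriers Yielding Nash Equilibria in General Games," *Knowledge Engineering Review*, Vol 38, 2023.

[5] T. L. Lai, "Adaptive Treatment Allocation and the Multi-Armed Bandit Problem," *Ann. Statist.*, Vol 15, 1987.

[6] J. Niño-Mora, "Markovian Restless Bandits and Index Policies: A Review," arXiv:2601.13045.

[7] R. Simha and J. F. Kurose, "Relative Reward Strength Algorithms for Learning Automata with Applications to Routing in Computer Networks," COINS Technical Report 88-05, University of Massachusetts, 1988.

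[8] A. Slivkins, "Contextual Bandits with Similarity Information," *J. Machine Learning Research*, Vol 15, 2014.

[9] A. Slivkins and E. Upfal, "Adapting to a Changing Environment: the Brownian Restless Bandits," *Proc. COLT*, 2008.

[10] R. Viswanathan and K. S. Narendra, "Stochastic Automata Models with Applications to Learning Systems," *IEEE Trans. on Systems, Man & Cybernetics*, 1973.

[11] P. Whittle, "Restless Bandits: Activity Allocation in a Changing World," *J. Applied Probability*, Vol 25A, 1988.

## 7. Appendix

We use the following conventions and elementary facts.

1. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. We fix $\eta\in(0,1/8)$. Terms $o(1)$ vanish as $\sigma\to0$ with $\eta$ fixed, uniformly in $K$ and in the gap $\Delta$. Long-run frequencies and costs are averages over $t\le T$, with terms that vanish as $T\to\infty$ omitted. The variable $Z$ is standard normal.

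2. Put $X_i=1-m_i$, $M_i=\min_{j\ne i}X_j$ and $D_i=X_i-M_i$. Playing $i$ costs $D_i^+$. Let $\Gamma$ be the difference between the two smallest $X_i$. With $k$ actions, $Pr[\Gamma\le z]=1-(1-z)^k\le kz$.

3. In upper bounds these quantities refer to the $k$ actions in use. Ignoring the others adds $1/(k+1)-1/(K+1)\le1/k-1/K$ to the cost. Since $k\le K_*$, we have $\lambda=\ln(1/(k\sigma))\to\infty$. Also $\gamma_k\asymp\sigma^2\ell\lambda$.

4. Let $\mathcal G_i$ be generated by the paths of the other actions and the increments of $W_i$. For fixed $t$, $X_i(t)$ is uniform and independent of $\mathcal G_i$. Also $|X_i(t)-X_i(t')|\le\sigma|W_i(t)-W_i(t')|$.

5. Let $X$ be a copy of $X_i$ started at $x$, and let $v=\sigma\sqrt a$. By the method of images, the density of $X(a)$ satisfies
$$p_v(x,y)\asymp\frac{e^{-(x-y)^2/2v^2}}{\min(v,1)},\qquad p_v\le\frac{v'}{v}\,p_{v'}\quad(v\le v').\tag{2}$$
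Moreover $E[X(a)]\ge c\max(x,\min(v,1))$.

6. In the lower bounds for $\nu=0$ we reveal every $X_i(0)$ and count this as a play. Condition on the other paths, the automaton's randomness, and $X_i$ up to a play of $i$. The time of its next play is then determined, while $X_i$ continues as a reflected Brownian motion.

We prove three lemmas before the theorems.

**LEMMA 1:** Let $B$ be a time interval of length $a$, and let $\omega$ be the sum of the oscillations of $\sigma W_i$ and $M_i$ on $B$. Then $E[\omega^2]\le C\sigma^2a$. For every interval $J$ and every $\mathcal G_i$-measurable $Y\ge0$,

$$E\big[Y\,\mathbf 1\{D_i\text{ visits }J\text{ during }B\}\big]\le E\big[Y(|J|+2\omega)\big].\tag{3}$$

PROOF: Put $v=\sigma\sqrt a$. The rise of $M_i$ above its initial value is at most the absolute increment of $\sigma W_j$, where $j$ attains the initial minimum.

Suppose $M_i$ falls $z\ge4v$ below its initial value during $B$. By the strong Markov property and the preceding remark, it ends at least $z/2$ below that value with probability at least $1/2$. By reversibility, ending $z/2$ below is as likely as ending $z/2$ above. The fall therefore has probability at most $2Pr[v|Z|\ge z/2]$. This proves the moment bound.

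A visit to $J$ requires the initial value of $X_i$ to lie in a $\mathcal G_i$-measurable interval of length $|J|+2\omega$. Fact 4 gives (3). □

For a fixed step $t$, define

$$F_i=\sup_{a\ge1}\Big(\min\{1,\sigma|W_i(t)-W_i(t-a)|\}-b(a)\Big)^+,\qquad F=\min_i(X_i+F_i)-\min_iX_i .$$

**LEMMA 2:** Let $D$ be the cost of step $t$, under any automaton using $k\le K_*$ actions. For small $\sigma$,

$$E\big[D\,\mathbf 1\{\eta D\le F\}\big]\le C\eta^{-2}k(\sigma^2\ell+\sigma\nu).$$

PROOF: Only ages $a\le\sigma^{-2}$ contribute to $F_i$. Cut a dyadic range $[A,2A]$ into $\lceil g\rceil$ equal pieces, where $g=g(A)$. On each piece, the Brownian maximal inequality bounds the probability of exceeding $b(a)+z$ by $2\exp(1-g-z^2/(4\sigma^2A))$. Furthermore

$$ge^{-g}\le2e^{-h(A)}\le2\big(A^{-1}+k^2\sigma^2+\nu^2/(\sigma A)^2\big).$$

Summing over the ranges gives

$$Pr[F_i>z/2]\le\pi(z):=C\left(\frac{\sigma^2}{z^2}+\frac{\sigma^2\nu^2}{z^4}+\ell k^2\sigma^2\right).$$

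Since $\ell k^2\sigma^2\le1/\ln\ell$, we have $\pi(z)\le1/2$ for $z\ge C\delta$, where $\delta=\sigma+\sqrt{\sigma\nu}$.

Either $D=0$ or $D\ge\Gamma$. The expectation in the lemma is thus at most

$$\sum_{z=1/2,\,1/4,\dots}\frac{2z}\eta\,Pr\big[F>z,\ \Gamma\le2z/\eta\big].$$

The terms with $z<C\delta$ total at most $C\eta^{-2}k\delta^2$.

The event $F>z$ requires $F_i>z/2$ for every action within $z/2$ of the best. The $F_i$ are independent of each other and of the current positions. Given the best position, each other action is within $z/2$ of it with probability at least $z/2$, independently. For $z\ge C\delta$, the probability in the sum is therefore at most

$$\pi(z)\min\{2kz/\eta,\ (1-z/4)^{k-1}\}.$$

Use the second entry of the minimum for the last term of $\pi(z)$ when $z>1/k$, and the first entry in all other cases. Summation proves the lemma. □

**LEMMA 3:** There is $u_0=u_0(\eta)$ with the following property. For any $x_0\in(0,1)$, put

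$$\psi(u)=4(1-\eta)\int_0^u\ln^+(y/u_0)\,dy,\qquad\Phi(x)=\int_0^x\psi\Big(\ln\frac1{\max(y,x_0)}\Big)dy .$$

Then for all $x\in[0,1]$ and $a\ge0$,

$$\Phi(x)-E[\Phi(X(a))]\le(1+\eta)E[X(a)].$$

PROOF: Extend $\Phi$ as a constant beyond 1. Put $v=\sigma\sqrt a$ and $Y=|x+vZ|$. We first show that

$$\Phi(x)-E[\Phi(Y)]\le(1+4/u_0)\,x.\tag{4}$$

We may assume $x,v>0$. Let $u=\ln(1/\max(x,x_0))$, $r=\max(1,u/u_0)$ and $H(y)=y\ln y-y+1$. Then

$$\psi(u)=4(1-\eta)u_0H(r),\qquad\psi'(u)=4(1-\eta)\ln r .$$

The function $\psi'$ is nondecreasing and $(4/u_0)$-Lipschitz. Hence $-y\Phi''(y)\le\psi'(u)+(4/u_0)\ln^+(x/y)$, and Taylor's formula gives

$$\Phi(y)\ge\Phi(x)+\psi(u)(y-x)-\psi'(u)\,xH(y/x)-4x/u_0\qquad(y\ge0).\tag{5}$$

Suppose $\xi=v/x\le4$. Put $e_1(\xi)=E|1+\xi Z|-1$ and $e_2(\xi)=E[H(|1+\xi Z|)]$. Then $e_2(\xi)\le\xi^2\le16$. As $\xi\to0$, we have $e_2(\xi)\sim\xi^2/2$ and $\ln e_1(\xi)\sim-1/(2\xi^2)$. By (5), it suffices to prove

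$$\psi'(u)e_2(\xi)-\psi(u)e_1(\xi)\le1 .$$

Assume $\psi'(u)e_2(\xi)>1$, that is, $\ln r>1/(4(1-\eta)e_2(\xi))$. Then $r$ is bounded away from 1, so $H(r)\ge cr\ln r$. The two asymptotic relations show that $re_1(\xi)$ has a positive lower bound depending only on $\eta$. For large $u_0$ it follows that $\psi(u)e_1(\xi)\ge16\psi'(u)$, as required.

Suppose instead that $v>4x$. Then $Pr[Y<x]\le1/4$ and $Pr[Y\ge2x]\ge1/2$. Using monotonicity and then (5) at $y=0$ and $y=2x$,

$$\Phi(x)-E[\Phi(Y)]\le\frac{\Phi(x)}4-\frac{\Phi(2x)-\Phi(x)}2\le x\left(\frac{3\psi'(u)-\psi(u)}4+\frac3{u_0}\right).$$

For large $u_0$ we have $3\ln r-u_0H(r)\le1$ for all $r\ge1$. This proves (4).

Finally, couple $X(a)$ to equal $Y$ when $Y\le1$. We have $E[Y]\ge\max(x,v/2)$, while $E[Y;Y>1]/v\to0$ as $\max(x,v)\to0$. Also $\Phi(1)\to0$ as $u_0\to\infty$, uniformly in $x_0$. So (4) gives the lemma when $\max(x,v)$ is below a threshold depending only on $\eta$. Above that threshold, fact 5 gives $E[X(a)]\ge\Phi(1)$ once $u_0$ is large. □

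**PROOF (of Theorem 1, upper bound):** Run $T1$, and let $D$ be the cost of a step. Steps with $D\le\sigma\sqrt\ell$ contribute at most $k\sigma^2\ell$, by fact 2. Steps with $\eta D\le F$ are covered by Lemma 2. Both contributions are $o(k\gamma_k)$, since $\lambda\to\infty$.

Divide the other steps into classes $D\in[\Delta,(1+\eta)\Delta)$, where $\Delta=\sigma\sqrt\ell\,(1+\eta)^j\le1$. Define $\tau$ by $b(\tau)=(1-2\eta)\Delta$. Then

$$\tau=\frac{(1-2\eta)^2\Delta^2}{2\sigma^2g(\tau)},\qquad g(\tau)\to\infty,\qquad g(\tau)\le(1+o(1))\Lambda(\Delta).$$

Suppose $i$ is played at a step in this class. Writing $x_j=1-s_j$, the selection rule gives

$$x_i-b(a_i)=\min_j\big(x_j-b(a_j)\big)\le\min_jX_j+F.$$

Thus $X_i-x_i+b(a_i)\ge(1-\eta)\Delta$. So either $a_i\ge\tau$, or $X_i$ has moved by at least $\eta\Delta$ since its previous play.

Cut time into half-open blocks of length $\tau$. A block contains at most one play of $i$ of the first kind. It contains at most $Y$ of the second kind, where $Y$ is the largest number of nonoverlapping intervals, within the block and its predecessor, across which $\sigma W_i$ changes by at least $\eta\Delta$.

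Since $\sigma\sqrt\tau=o(\Delta)$, we have $Pr[Y\ge1]=o(1)$. The strong Markov property gives $Pr[Y\ge n]\le Pr[Y\ge1]^n$, so $E[Y^2]=o(1)$. By Lemma 1 and Cauchy–Schwarz, the expected number of plays of $i$ in this class and block is at most

$$E[(1+Y)(\eta\Delta+2\omega)]=(1+o(1))\,\eta\Delta .$$

The classes together cost at most

$$(1+o(1))\,k\sum_\Delta\frac{(1+\eta)\eta\Delta^2}{\tau}\le(1+C\eta+o(1))\,k\gamma_k$$

per step, by comparison with the integral (1). Add the term in fact 3 and let $\eta\to0$. □

**PROOF (of Theorem 1, lower bound):** We show that every automaton has $R\ge(1-C\eta-o(1))\Psi$. There are two cases.

**CASE 1: $K\le K_*\ell^{-2\eta}$.** Here $k=K$ and $\Psi=K\gamma_K$. For $\Delta\in[\sigma\ell,1/\ell]$ we have $\Lambda=\Lambda(\Delta)\ge(1+4\eta)\ln\ell$. Put

$$L=(1-2\eta)\Lambda,\qquad L'=(1-\eta)\Lambda,\qquad\tau(\Delta)=\frac{\Delta^2}{2\sigma^2L},\qquad f(\Delta)=\frac\Delta{\tau(\Delta)}.$$

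Set $f=0$ outside this range. Fix an action and omit its subscript. Its gap $D$ has density $1-\Delta^{K-1}$ at $\Delta>0$, so

$$E[f(D)]=(1-2\eta-o(1))\gamma_K.$$

We will charge this quantity to costs that the automaton pays. Call step $t$ *regular for* $\Delta$ if:

(i) the oscillations of $\sigma W$ and $M$ on $[t-\tau,t]$ sum to at most $\eta\Delta$;

(ii) $M(t)\ge1/(K\Lambda)$;

(iii) $\min\{1,\sigma|W(t)-W(t-a)|\}+\Delta\le\sigma\sqrt{2L'a}$ for all $a\ge\tau$.

Condition (i) fails with probability $o(1)$ by Lemma 1. Condition (ii) fails with probability at most $1/\Lambda$.

By scaling, (iii) holds if a standard Brownian motion is bounded in absolute value by $\sqrt{2L'r}-\sqrt{2L}$ at all times $r\in[1,\sigma^{-2}]$. On any fixed range $[1,r_0]$ this boundary tends to infinity. Beyond $r_0$, a geometric grid of ratio $\beta$ bounds the failure probability by

$$2\left(1+\frac{2\ell}{\ln\beta}\right)\exp\left(-\frac{L'(1-r_0^{-1/2})^2}{\beta}\right).$$

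Since $L'\ge(1+2\eta)\ln\ell$, this is $o(1)$ for $r_0$ large and $\beta$ near 1.

Regularity for a fixed $\Delta$ is $\mathcal G$-measurable. Fact 4 therefore gives

$$E\big[f(D)\,\mathbf 1\{t\text{ is regular for }D\}\big]\ge(1-2\eta-o(1))\gamma_K.\tag{6}$$

Let $a$ be the time since the last play of the action at or before $t$. We split (6) according to the size of $a$.

*Steps with $a<\tau(D)$.* By (i), the last play cost $D'$ with $|D'-D|\le\eta D$. For a given $D'$, both $f(D)$ and $\tau(D)$ vary by a factor of at most $1+C\eta$ over the possible values of $D$. Also $\tau\to\infty$. The sum of $f(D)$ over the steps charged to this play is thus at most $(1+C\eta)D'$. Over all actions, these steps contribute at most $(1+C\eta)R$.

*Steps with $a\ge\tau(D)$.* The action is not played at such a step. Condition as in fact 6, so that $X(t)$ has density $p=p_v(x,\cdot)$, where $x$ is its last observed value and $v=\sigma\sqrt a$. A value $D=\Delta$ can contribute only if

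$$\Delta\le v\sqrt{2L},\qquad M\ge1/(K\Lambda),\qquad|x-M|\le v\sqrt{2L'}.\tag{7}$$

These conditions are determined by the conditioning. Under them, (2) gives $p(y)\asymp p(M)$ whenever $|y-M|\le v\sqrt{2/\Lambda}$. The number $d=\min(\Delta,1/K)/\Lambda$ is at most both $M$ and $v\sqrt{2/\Lambda}$. So the conditional expectation $\mu$ of $(M-X)^+$ satisfies $\mu\ge cd^2p(M)$.

If $\Delta\le v\sqrt{2/\Lambda}$, then $p(M+\Delta)\le Cp(M)$. Otherwise $1/\ell\le\Delta/v\le\ell$, and (2) and (7) give $p(M+\Delta)\le Ce^{L'}p(M)$. Since $f(\Delta)/d^2\le2\Lambda^3e^{-\Lambda}/\Delta$, the conditional contribution to (6) is at most

$$C\mu\int_{\sigma\ell}^{1/\ell}\Lambda^3\Big(e^{-\Lambda}+e^{-\eta\Lambda}\mathbf 1\{1/\ell\le\Delta/v\le\ell\}\Big)\frac{d\Delta}\Delta=o(1)\,\mu .$$

The last step uses $\Lambda\ge(1+4\eta)\ln\ell$. The two terms are integrated over ranges of logarithmic length at most $\ell$ and $2\ln\ell$, respectively.

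At each step, the sum of $(M_i-X_i)^+$ over the unplayed actions is at most the cost of that step. Summing (6) over the actions now gives

$$(1-2\eta-o(1))K\gamma_K\le(1+C\eta+o(1))R.$$

**CASE 2: $K>K_*\ell^{-2\eta}$.** Put $\gamma=2\sigma^2\ell\ln\ell$, so that $\gamma\sim K_*^{-2}$. For small $\sigma$, direct substitution gives $1/K\le\sigma\ell$, $\ \sigma\le\Psi\le\sigma\ell$, and

$$\Psi\le(1+C\eta)\min_{0<\kappa\le K}\left(\gamma\kappa+\frac1\kappa-\frac1K\right).\tag{8}$$

Write $X_I$ for $X_{I_t}(t)$. We may assume that the average of $E[X_I]$ is at most $2\sigma\ell$, since otherwise $R\ge\Psi$. Set

$$z_0=\sigma\ell^2,\qquad x_0=\sigma\ell^{10},\qquad w=\lceil\ell^8\rceil,\qquad A=\ell^{14}.$$

Let $Q$ be the average of $E[(X_I-z_0)^+]$. Then

$$R\ge Q+\int_0^{z_0}Pr[X_I>z]\,dz-\frac1K.\tag{9}$$

We show that $Q$ limits the supply of good actions that have been played recently.

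*A bound for one interval between plays.* Take $\Phi$ from Lemma 3 and put $\phi=\Phi'(0)$. Then $\sigma^2\phi/2=(1-\eta+o(1))\gamma$. For $0<z\le z_0$, define $\Phi_z(0)=0$ and $\Phi_z'(x)=\min(1,x/z)\Phi'(x)$. This derivative vanishes at 0 and at 1, so Itô's formula gives

$$E[\Phi_z(X(a))]-\Phi_z(x)=\frac{\sigma^2\phi}{2z}E\int_0^a\mathbf 1\{X\le z\}\,dt-\frac{\sigma^2}2E\int_0^a|\Phi''(X)|\,dt.\tag{10}$$

If $x\le x_0/2$ and $a\le2A$, the last term is at most $\sigma^3$ in size. Indeed, $|\Phi''|\le\ell/x_0$, it vanishes below $x_0$, and $X$ reaches $x_0$ with probability at most $2e^{-\ell^6/16}$.

For all $x$ and $a$ we have

$$\Phi_z(x)-E[\Phi_z(X(a))]\le(1+2\eta)E[(X(a)-z_0)^+]+\sigma^3.\tag{11}$$

When $\max(x,\sigma\sqrt a)\le\sigma\ell^5$, this follows from (10). Otherwise $E[X(a)]\ge c\sigma\ell^5$, which dominates both $z_0$ and the bound $|\Phi-\Phi_z|\le\phi z_0$. In that case it follows from Lemma 3.

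Next, for all $x$ and $a$,

$$\frac{\sigma^2\phi}{2z}E\int_0^{\min(a,2A)}\mathbf 1\{X\le z\}\,dt\le E[\Phi_z(X(a))]-\Phi_z(x)+(1+2\eta)E[(X(a)-z_0)^+]+2\sigma^3.\tag{12}$$

If $x>x_0/2$, the left side is at most $\sigma^3$ by (2), and (11) suffices. If $x\le x_0/2$, use (10) up to time $\min(a,2A)$ and (11) for the remaining time.

*Recently played actions.* By fact 6, (12) applies to every interval between consecutive plays of an action, with the last interval cut off at $T$. Sum it over these at most $T+K$ intervals. The terms in $\Phi_z$ telescope.

Let $S_t$ be the set of actions played during $[t-w-A,\,t-w]$. Each of them has age at most $2A$ throughout $[t,t+1]$. By the second part of (2), conditioning at time $t-w$,

$$Pr[i\in S_t,\ X_i(t)\le z]\le(1+1/w)\int_t^{t+1}Pr[i\in S_t,\ X_i(t')\le z]\,dt'.$$

The left side is also at most $z$. On average over $t$ we therefore have, for all $z\le z_0$,

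$$\sum_iPr[i\in S_t,\ X_i(t)\le z]\le\kappa z,\qquad\kappa=\min\left\{K,\ (1+C\eta)\frac{Q+2\sigma^3}{\gamma}\right\}.$$

Given all paths and plays up to time $t-w$, the set $S_t$ is fixed and the $X_i(t)$ are independent. Each lies below $z_0$ with probability at most $C\ell^{-2}$. Multiplying the complementary probabilities and applying Jensen's inequality gives

$$Pr\big[X_i(t)>z\text{ for all }i\in S_t\big]\ge\exp\big(-(1+C\ell^{-2})\kappa z\big).\tag{13}$$

*Other actions.* Call a play *stale* if it ends an interval longer than $A$. Before its response is seen, a stale play has conditional mean $E[X_I]\ge c\sigma\sqrt A$. Stale plays therefore have frequency at most $C\ell/\sqrt A$. Under the same conditioning, the action played lies below $z_0$ at any specified time from then on with probability at most $Cz_0/(\sigma\sqrt A)$.

If $I_t\notin S_t$, then $I_t$ had a stale play in $(t-w,t]$. Hence

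$$Pr[I_t\notin S_t,\ X_I\le z_0]\le\frac{Cw\ell z_0}{\sigma A}\le C\ell^{-3}.\tag{14}$$

If $\kappa\ge1/(3\sigma\ell)$, then (13) and (14) show that the integral in (9) is at least $1/\kappa-C\sigma/\ell$. A smaller $\kappa$ would make it at least $3\sigma\ell-C\sigma/\ell$, contrary to our assumption on $E[X_I]$. Since $Q\ge(1-C\eta)\gamma\kappa-2\sigma^3$, we obtain

$$R\ge(1-C\eta)\gamma\kappa+\frac1\kappa-\frac1K-o(\sigma).$$

Together with (8) and $\Psi\ge\sigma$, this completes Case 2. Letting $\eta\to0$ proves the theorem. □

**PROOF (of Theorem 2, upper bound):** Run $T2$ and fix a step $t$. Let $e_{ij}$ be the average noise in the level $j$ estimate of action $i$. Put $N_i=\max_j(|e_{ij}|-\rho_j)^+$, over the available levels, with $N_i=0$ if there are none.

Given all paths, the noises at successive plays of $i$ from time $t-w_j$ on are independent normals. Therefore

$$Pr[N_i\ge z\mid\text{paths}]\le\sum_{j\ge1}2e^{-3j(1+z/\rho_j)^2}\le C(\delta/z)^3.\tag{15}$$

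The index of any action $i$ is at least $m_i-F_i-N_i$. Let $i^*$ minimize $X_i+F_i$; it is determined by the paths. The largest index is then at least $\max_im_i-F-N_{i^*}$.

Let the played action $i$ cost $D$. We set aside the steps at which $D<32\delta$, or $F\ge D/16$, or $\max(N_i,N_{i^*})\ge D/8$. Each $D_i$ has density at most 1. By fact 2, Lemma 2 and (15), these steps contribute at most $Ck(\sigma^2\ell+\sigma\nu)$.

At any other step, choose $j\ge1$ with $16\rho_j\le D<32\rho_j$. If a level $r\le j$ is available for $i$, the true means entering its estimate have average at least

$$m_i(t)+D-F-N_{i^*}-N_i-3\rho_r\ge m_i(t)+5\rho_j .$$

So $\sigma W_i$ oscillates by at least $5\rho_j$ on $[t-w_r,t]$.

Say that the play has type $(j,r)$ if $r$ is the largest unavailable level not exceeding $j$. If there is none, take $r=0$, with $w_0=n_0=1$ and $\rho_0=\delta$. A half-open block of length $w_r$ contains at most $n_r$ plays of $i$ of this type.

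When $r<j$, level $r+1$ is available. A play of type $(j,r)$ in a given block then requires an oscillation of $5\rho_j$ within a fixed interval of length $2w_{r+1}\le\rho_{r+1}^2/\sigma^2$. By Lemma 1 and Cauchy–Schwarz, the block contains such a play with probability at most $C\rho_j\exp(-c4^{j-r})$. Lemma 1 gives the same bound when $r=j$.

Summing over $j$, the cost per action and step is at most

$$C\sum_{r\ge0}\frac{\rho_r^2n_r}{w_r}\le C\delta^2+C\sum_{r\ge1}\sigma^2g(w_r)\left(1+\frac{r\nu^2}{4^r\delta^2}\right).$$

There are at most $C\ell$ levels. From $\sigma^2w_r\le4^r\delta^2$ and the definition of $h$, we have $g(w_r)\le C\min(\lambda,r)$. The total cost is thus at most

$$Ck(\gamma_k+\sigma\nu)+1/k-1/K.$$

The product $k\gamma_k$ increases for $k\le K_*$, so it is at most $\Psi$. Also $k\sigma\nu\le\min\{K\sigma\nu,\sqrt{\sigma\nu}\}$. Finally, $1/k-1/K\le\Psi$ unless $k=\lfloor(\sigma\nu)^{-1/2}\rfloor$, and in that case $1/k\le4k\sigma\nu$. □

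**PROOF (of Theorem 2, lower bound):** An automaton can add noise to its own responses, so $R^*(K,\sigma,\nu)\ge R^*(K,\sigma,0)\ge\Psi/2$. This suffices when $\nu\le C\sigma$. Otherwise let $w=\lfloor\epsilon\nu/\sigma\rfloor\ge1$ and $v=\sigma\sqrt w$, where $\epsilon$ is a small absolute constant.

Fix $t$ and condition on everything up to step $t-w$. Consider a second experiment in which the paths have the same law, but the responses use the frozen means $m_i(t-w)$. In it, the choices are independent of the subsequent paths. Its relative entropy with respect to the true experiment, through step $t$, is at most $w\cdot\sigma^2w/(2\nu^2)\le\epsilon^2/2$. By Pinsker's inequality, the total variation distance is at most $\epsilon/2$.

Suppose $\Gamma(t-w)\le v$. Every action $i$ then has a rival $j$ with $X_j(t-w)\le X_i(t-w)+v$. Let $y$ be the point of $[2v,1-2v]$ nearest to $X_i(t-w)$. By (2), the event $X_i(t)\ge y+v$ and $X_j(t)\le y$ has probability at least an absolute constant $c_0$.

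Step $t$ thus costs at least $v$ with probability at least $c_0$ in the frozen experiment. With $\epsilon=c_0$, it does so with probability at least $c_0/2$ in the true one. Since $Pr[\Gamma\le v]\ge\min(Kv,1)/2$ and $v\asymp\sqrt{\sigma\nu}$, the bound follows. □

**PROOF (of Theorem 3):** Write $D=m_1-m_2$.

*Upper bound for $G1$.* Take $\alpha=1$, $q=\sigma$ and $w=\lceil1/\sigma\rceil$. Realize the floor by independent coins that force each action with probability $q$. Go back from step $t-w$ until both actions have been forced, and let $\Omega$ be the sum of the oscillations of $\sigma W_1$ and $\sigma W_2$ from then to $t$.

Then $E[\Omega^2]\le C\sigma$, and $\Omega$ is independent of $D(t)$. If $|D(t)|\ge\Omega+2\sigma$, each of the last $w$ updates pushes $p$ by at least $\sigma$ toward the better action. The worse action then has probability $q$. Hence $R\le q+E[(\Omega+2\sigma)^2]\le C\sigma$.

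*A reduction for the lower bounds.* Both rules have $R\ge qE|D|=q/3$. Let $w$ be an integer with $\Delta=\sigma\sqrt w=o(1)$. At any step, relabelled 0, the two means lie in $[1/3,2/3]$ and within $\Delta/2$ of each other with probability at least $c\Delta$. By Brownian scaling, each path pattern used below then has conditional probability at least $c$.

Call a play an *error* if it costs at least $\Delta$. To prove $R\ge c\Delta^2$, it suffices to give, for every state of the automaton at step 0, a pattern on which it errs with probability at least $c$ at one of the steps $w,2w,3w,4w$. From here on we condition on the paths.

*Lower bound for $G1$.* We may assume $q\le\sigma$. Choose $w=\lceil1/\sigma\rceil$ or $w=25\lceil1/\sigma\rceil$ so that $\alpha\Delta w$ is either at most $1/50$ or at least 2. With $y=m_1(0)$, use this pattern:

- Both means stay within $5\Delta$ of $y$, and $|m_1-y|\le\Delta$ on $[0,3w]$.
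- $m_2(w)\le y-2\Delta$, and $y+2\Delta\le m_2\le y+3\Delta$ on $[2w,4w]$.
- $m_1(4w)\ge y+4\Delta$.

To avoid errors, the automaton must play actions 1, 2, 1 at steps $w,2w,4w$. Suppose it makes the first two of these plays.

If $\alpha\Delta w\le1/50$, then $p$ changes by at most $1/5$ between steps $2w$ and $4w$. All three plays are thus made with probability at most $\max_p(1-p)(p+1/5)<1/2$.

If $\alpha\Delta w\ge2$, then $s_1-s_2\le-\Delta$ on $[2w,3w]$, which drives $p$ to $q$. It stays there until action 1 is played again. Step $4w$ is therefore an error with probability at least $(1-q)^w\ge c$. In both cases $R\ge c\Delta^2\ge c\sigma$.

*Lower bound for $SL_{R-I}$.* Take $w=\lceil\sigma^{-6/5}\ell^{-2}\rceil$, so that $\Delta^2\sim\sigma^{4/5}\ell^{-2}$. We may assume $q\le\Delta^2$, and then $q\Delta w\le C\ell^{-5}$. All our patterns keep both means in $[1/4,3/4]$ and $|D|\le3\Delta$.

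Let $V=p(1-p)$, and let $p'$ be the next value of $p$. Given $p$,

$$E[p'-p]=\alpha VD+\alpha q\big((1-p)m_2-pm_1\big),\qquad E[(p'-p)^2]\ge\alpha^2V/64.\tag{16}$$

The first expression equals $\alpha(V-q/2)D-\alpha q(m_1+m_2)(p-1/2)$, and $V\ge q/2$. So $E[p_w-1/2]$ differs from a nonnegative multiple of $p_0-1/2$ by at most

$$B=3\alpha\Delta\sum_{t<w}E[V_t].$$

Fix a small absolute constant $\epsilon$. If $\alpha\Delta w\le\epsilon$, then $B\le1/4$. If $\alpha\ge\Delta/\epsilon$, then (16) bounds the expected increment of $V$ by $\alpha q-\alpha^2V/128$. Summing gives $B\le C(\Delta/\alpha+q\Delta w)\le1/4$. In either case, use a pattern with $|D(w)|\ge\Delta$ in which the initially favored action is the worse one. It is played at step $w$ with probability at least $1/4$.

For the remaining values of $\alpha$, multiply $w$ by $\lceil\ell\rceil^2$, and hence $\Delta$ by $\lceil\ell\rceil$. Now

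$$\alpha\le\Delta,\qquad\alpha\Delta w\ge\epsilon\ell^3,\qquad q\Delta w=o(1).$$

Use the pattern with $D\le-\Delta$ on $[w,2w]$ and $D(3w)\ge\Delta$. If $p_w>1/2$, step $w$ is an error with probability at least $1/2$. So condition on $p_w\le1/2$, and let $\mathcal E$ be the event that $p\le3/4$ throughout $[w,2w]$.

On this interval $p_t-\alpha qt$ is a supermartingale, so $Pr[\mathcal E]\ge1/3-o(1)$. While $p\le3/4$, its drift is at most $\alpha q-\alpha\Delta p/4$. Hence

$$E[p_{2w};\mathcal E]\le e^{-\alpha\Delta w/4}+4q/\Delta .$$

Put $\theta=768\Delta/\alpha$, so that $768\le\theta\le\sigma^{-2}$ and $\theta|p'-p|\le1$. For $|x|\le1$ we have $1-e^{-x}\le x-x^2/4$. With (16), this bounds the expected increment of $1-e^{-\theta p}$ by $\theta\alpha q$. Therefore

$$E[1-e^{-\theta p_{3w}};\mathcal E]\le\theta e^{-\alpha\Delta w/4}+Cq/\alpha+Cq\Delta w=o(1).$$

Thus $p_{3w}\le1/2$ with probability at least $1/3-o(1)$, and step $3w$ is an error with probability at least $c$. In every case $R\ge c\sigma^{4/5}\ell^{-2}$. □
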